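# The Exact Horizon Cost of Batched Reward-Free Exploration for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Gu (2023) showed that a $d$-dimensional linear mixture MDP can be explored without rewards in $\tilde O(d^2\varepsilon^{-2})$ episodes, with the horizon $H$ entering only through logarithms. Their algorithm picks a new policy after every episode. We determine how much of this adaptivity can be removed. For fixed $d$ and a fixed number $R$ of rounds, we characterize, up to polylogarithmic factors, all round sizes $(K_1,\dots,K_R)$ that suffice. At constant accuracy, the condition is that their product reaches $H^{(d-1)/2}$. The least total number of episodes is $\tilde\Theta(H^{(d-1)/2}\varepsilon^{-2})$ for one round and $\tilde\Theta(\varepsilon^{-2}+H^{(d-1)/(2R)}\varepsilon^{-1})$ for $R\ge2$. For long horizons, a horizon-free guarantee takes $\Theta(d\log H/\log(d\log H))$ rounds. The lower bound holds with two actions, a known reward and a convex mixture of known kernels. The matching upper bound holds for every feature map.

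## 1 Introduction

Reward-free exploration (Jin et al., 2020) collects one data set that can later be used to plan for any reward. For linear mixture MDPs with total reward at most one, Zhang, Zhang and Gu (2023) proved that $\tilde\Theta(d^2\varepsilon^{-2})$ episodes are necessary and sufficient. Such a bound, polylogarithmic in $H$, is called horizon-free.

This leaves little room to reduce the number of episodes, but one may hope to improve how they are collected. Their algorithm waits for each episode to end before planning the next. One would prefer a few rounds of parallel episodes, ideally a single round. Their lower bound does not exclude this, since uniformly random actions solve its hard instance in one round. So we ask:

> *How far can horizon-free reward-free exploration be parallelized?*

We answer this with matching bounds.

- We give an explicit condition on the round sizes that is necessary for learning, even when the reward is known (Theorem 5.2). The hard instance turns the binary digits of $d-1$ mixture weights into a combination lock. Already at $d=2$, any fixed number of rounds costs polynomially many episodes in $H$.
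- We show that the same condition is sufficient, up to polylogarithmic factors, for every linear mixture MDP (Theorem 5.1). The main step builds, without data, a list of $\tilde O(H^{(d-1)/2})$ policies that contains a good exploration policy for every parameter.
- We deduce the exact exponents of $H$ and $\varepsilon$ for every fixed $R$, and the number of rounds needed for a horizon-free guarantee (Corollaries 5.3 and 5.5).

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. In statements for fixed $d$ and $R$, a tilde hides powers of $\log(H/\varepsilon)$ whose degree may depend on $d$.

## 2 Related Work

**Reward-free RL.** For linear mixture MDPs (Ayoub et al., 2020), the bounds of Zhang, Zhou and Gu (2021) and Chen et al. (2022) are polynomial in $H$. Zhang, Zhang and Gu (2023) removed this dependence using the moment estimator of Zhou and Gu (2022). All of these algorithms are fully sequential.

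**Horizon-free RL.** In tabular MDPs the dependence on $H$ can be removed entirely (Li, Wang and Yang, 2021; Zhou et al., 2026). Li, Wang and Yang explore by enumerating a family of policies whose size does not depend on $H$. Our lower bound rules out such a family for linear mixtures of fixed dimension. Wang et al. (2024) obtain horizon-free bounds from likelihood-based confidence sets, which we also use.

**RL with limited adaptivity.** In time-inhomogeneous tabular and linear MDPs, polynomial sample complexity takes about $H$ rounds (Huang et al., 2022; Zhang et al., 2022; Qiao and Wang, 2023). Closest to our result, Barnea, Levy and Mansour (2026) show that $R<H$ rounds require $\Omega(A^{H/R}/R)$ episodes per round with $A$ actions. Xiao et al. (2022) prove an exponential bound for passive data collection. These locks hide a separate unknown at each layer, so their dimension grows with their length. Johnson, Pike-Burke and Rebeschini (2024) prove that $\Omega(\log\log d)$ rounds are needed when only value functions are linear. We know of no earlier bound for linear mixtures in which the cost of batching grows with $H$ at fixed $d$.

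| Result | Rounds | Episodes (fixed $d$) |
|---|---|---|
| Zhang, Zhang and Gu (2023) | one per episode | $\tilde\Theta(\varepsilon^{-2})$ |
| Corollary 5.3 | $R=1$ | $\tilde\Theta(H^{(d-1)/2}\varepsilon^{-2})$ |
| Corollary 5.3 | fixed $R\ge2$ | $\tilde\Theta(\varepsilon^{-2}+H^{(d-1)/(2R)}\varepsilon^{-1})$ |

**Techniques.** Revealing a hard instance round by round is standard in parallel lower bounds (Nemirovski, 1994). Lemma B.1(a) is a form of the Hellinger chain rule (Jacod and Shiryaev, 2003; Foster et al., 2021). Our decoupling arguments are in the spirit of Russo and Van Roy (2016). Lemma D.5 uses a variant of the metric of Dubiner (1995) and the counting strategy of Dai and Prymak (2022). We prove the versions we need.

## 3 Preliminaries

The state space $\mathcal S$ is countable, the action space is finite, and the initial state $s_1$ is fixed. An episode yields a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Policies may be randomized and may depend on the history of the current episode, so a mixture of policies is a policy. Throughout, $d\ge2$, $\varepsilon\le1/12$ and $\delta\le1/4$.

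**Definition 3.1 (Linear mixture MDP).** The kernel is $P_{\theta^*}$, where $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$, the map $\phi$ into $\mathbb R^d$ is known, and $\|\theta^*\|_2\le B$. The vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has Euclidean norm at most one for all $V:\mathcal S\to[0,1]$.

**Assumption 3.2.** Rewards are nonnegative, and $\sum_hr_h(s_h,a_h)\le1$ on every trajectory.

**Definition 3.3 (Sufficient schedule).** A *schedule* is a vector $\mathbf K=(K_1,\dots,K_R)$ of positive integers. In round $r$, an algorithm runs at most $K_r$ episodes, whose policies depend only on earlier rounds and its random seed. It then receives a reward and returns a policy. The schedule is *sufficient* if, for every $\phi$, some such algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, for every $\theta^*$ and every reward.

**Definition 3.4 (Adequate schedule).** For $M\ge1$, the schedule $\mathbf K$ is *$M$-adequate* if for every $p\in[\varepsilon,1]$ some round $r$ satisfies
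$$K_r\ \ge\ \frac{p}{\varepsilon^2}\,\max\Big\{1,\ \frac{M}{\prod_{j<r}\max\{1,pK_j\}}\Big\}.\tag{1}$$

To read (1), think of a part of the MDP that is reached with probability $p$, and of $M$ candidate ways to explore it. Round $j$ divides the number of candidates by $pK_j$. Some round must then spend $p/\varepsilon^2$ episodes on each survivor. If $\mathbf K$ is $M$-adequate and $a\ge1$, then $a\mathbf K$ is $aM$-adequate. Scaled schedules are rounded up.

**Geometry.** Let $\|v\|=\sup_{s,a}\sum_{s'}|\langle\phi(s'|s,a),v\rangle|$, which is at most $2\|v\|_2$, and identify vectors at distance zero. The set $\Theta$ of all $\theta$ for which $P_\theta$ is a kernel is convex and compact. It has diameter at most $2$ and dimension $m\le d-1$, and we may assume $m\ge1$. Below, $v$ ranges over the span of $\Theta-\Theta$.

Let $\mathbb P^\pi_\theta$ be the law of $\tau$, and define
$$D(\theta,\theta';\pi)=\tfrac12\sum_\tau\Big(\sqrt{\mathbb P^\pi_\theta(\tau)}-\sqrt{\mathbb P^\pi_{\theta'}(\tau)}\Big)^2.$$
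We write $\mathrm{TV}(\theta,\theta';\pi)$ for the total variation distance, which is at most $H\|\theta-\theta'\|$. The probability $\mathbb P^\pi_\theta(\tau)$ is a factor depending on $\pi$ times a factor depending on $\theta$. Hence $D$ and $\mathrm{TV}$ are linear under mixtures of policies.

## 4 Algorithms

Our algorithm starts from a fixed list of policies and drops each one once its trajectory law is roughly known. Its purpose is to show that the lower bound is tight, and we make no claim of computational efficiency.

**Exposure.** For $x>0$, define the seminorm
$$N^x_{\theta,\tau}(v)=\sup\Big\{\sum_{h}\langle\phi_{V_h}(s_h,a_h),v\rangle\ :\ V_h:\mathcal S\to[-1,1],\ \sum_h[P_\theta V_h^2](s_h,a_h)\le x\Big\},$$
and put $N_{\theta,\tau}=N^1_{\theta,\tau}$. This is the largest error that a parameter shift $v$ causes along $\tau$ for targets of bounded total second moment. It is at most $H\|v\|$. The shifts that $\pi$ *exposes* are
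$$\mathcal E_\theta(\pi;\lambda,p)=\{v:\ \|v\|\le2,\ \mathbb P^\pi_\theta(N_{\theta,\tau}(v)\ge\lambda)\ge p\}.$$

**Covers.** A list $\Pi$ of policies is a *$\Gamma$-cover at $(\lambda,p)$* if every $\theta\in\Theta$ has some $\rho\in\Pi$ with
$$\mathcal E_\theta(\pi;\lambda,p)\subseteq\mathcal E_\theta(\rho;\lambda/\Gamma,p/\Gamma)\quad\text{for all policies }\pi.$$
Lemma B.3 constructs small covers.

**Designs.** Dropped policies may still carry fine information. Given a rough model $c$, Lemma B.2 replaces a set $\Pi$ of policies by one mixture $\mathrm{Design}(c,\Pi,\lambda,p)$, with a loss independent of $|\Pi|$.

**Algorithm 1.** The inputs are an $M$-adequate schedule, a finite set $G\subset\Theta$, an integer $W$, and numbers $\Gamma,b$.

1. Set $U_1=G$ and $J=\lceil\log_2(160/\varepsilon)\rceil$. For each $\lambda\in\{2^{-1},\dots,2^{-J}\}$, set
$$p_\lambda=\min\{1,\varepsilon/\lambda\},\qquad p'_\lambda=\frac{p_\lambda}{160J},\qquad q_\lambda=\frac{p'_\lambda}{400d^2\Gamma}.$$
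Let $r_\lambda$ be a round satisfying (1) for $p_\lambda$. Let $\Pi^\lambda_1$ be a $\Gamma$-cover at $(\lambda,p'_\lambda)$ of size at most $M$.
2. In each round $r=1,\dots,R$:
   - For each $\lambda$ with $r\le r_\lambda$, run a batch of $WK_r$ episodes of the uniform mixture of $\Pi^\lambda_r$.
   - For each $\lambda$ with $r=r_\lambda$, pick any $c\in U_r$ and also run a batch of $WK_r$ episodes of $\mathrm{Design}(c,\Pi_1^\lambda\setminus\Pi_r^\lambda,\lambda/\Gamma,p'_\lambda/\Gamma)$. In both steps, skip empty lists.
   - Let $U_{r+1}$ contain those $\theta\in U_r$ whose likelihood on each new batch is at least $e^{-b}$ times the maximum over $G$.
   - Let $\Pi^\lambda_{r+1}$ contain those $\pi\in\Pi^\lambda_r$ with $D(\theta,\theta';\pi)>q_\lambda$ for some $\theta,\theta'\in U_{r+1}$.
3. Pick any $\hat\theta\in U_{R+1}$. Given a reward, return an optimal policy for $P_{\hat\theta}$.

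If some $U_r$ is empty, the algorithm stops with an arbitrary model.

## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1.** Let $\Lambda=d\log(RH/(\varepsilon\delta))$.

(i) If $\mathbf K$ is $H^{(d-1)/2}$-adequate, then $\Lambda^{Cd^2}\mathbf K$ is sufficient.

(ii) If $\mathbf K$ is $(\Lambda^CH/\varepsilon)^{(d-1)/2}$-adequate, then $\Lambda^C\mathbf K$ is sufficient.

In both cases, Algorithm 1 achieves $\sup_\pi\mathrm{TV}(\theta^*,\hat\theta;\pi)\le\varepsilon/2$ with probability at least $1-\delta$.

Part (i) is sharp in $H$ and $\varepsilon$ for fixed $d$. Part (ii) keeps the multiplier polynomial in $d$. The proof is in Appendix B.

### 5.2 Lower Bounds

Let $\ell=\lceil2d\log(H/\varepsilon)\rceil$ and assume $H\ge800d^3\ell$. Set
$$m=d-1,\qquad L=\Big\lfloor\log_4\frac{H}{200d^3\ell}\Big\rfloor,\qquad T=mL,\qquad\Delta_j=\frac{2^{-j}}{2m}.$$
Identify $t=(i-1)L+j\in[T]$ with $(i,j)\in[m]\times[L]$. A string $z\in\{0,1\}^T$ encodes the numbers $x_i(z)=\Delta_L/2+\sum_{j}z_{(i,j)}\Delta_j$.

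The instance has a known parameter $p\in[\varepsilon,1]$. Put $\nu=\min\{1,12p\}$ and $\kappa=3\varepsilon/\nu\in[3\varepsilon,1/4]$. The unknowns are $z$ and a sign $\sigma$. They determine $m$ coins with values $\pm1$ and means
$$\mu_i=x_i(z)+\sigma\kappa\Delta_L\mathbf 1\{i=m\}\ \in\ (0,1/(2m)).$$
An episode has four stages.

1. **Guess.** With $T+1$ binary actions, the agent enters a string $g\in\{0,1\}^T$ and a sign $\hat\sigma$. Later actions have no effect.
2. **Test 0.** The episode passes with probability $\nu$.
3. **Tests $1,\dots,T$.** Test $(i,j)$ tosses coin $i$ exactly $n_j=32\ell/\Delta_j^2$ times. It is passed if the sample mean $\bar y_{(i,j)}$ is within $\Delta_j/2$ of $x_i(g)$. Failing any test, including test 0, leads to an absorbing state with payoff zero.
4. **Payoff.** Passing all tests leads to an absorbing state with payoff $Y=\frac12+\hat\sigma(\bar y_T-x_m(g))/\Delta_L$, which lies in $[0,1]$.

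The state records the history up to absorption, so the MDP is finite and time-homogeneous. Absorption occurs by step $T+3+m\sum_jn_j\le172\ell m^34^L\le H$. The only reward is the payoff, given at step $H$.

Index the basis of $\mathbb R^d$ by $0,\dots,m$. A toss of coin $i$ has features $(e_0\pm e_i)/2$. Every other transition has its probability times $e_0$ as its feature. Then $\theta^*=(1,\mu)$ has norm at most $2$, and $\|\phi_V\|_2\le1$. The kernel is also a convex mixture of $d$ known kernels: one with all coins fair and, for each $i$, one in which coin $i$ always shows $+1$ and the others are fair.

**Theorem 5.2.** Let $B\ge2$ and $H\ge800d^3\ell$. If $\mathbf K$ is sufficient, then
$$10^6R\ell\,\mathbf K\quad\text{is}\quad\Big(\frac{H}{800d^3\ell}\Big)^{(d-1)/2}\text{-adequate}.$$
This holds even for algorithms that know the reward in advance.

**Corollary 5.3.** Fix $d$, $R$ and $\delta$. Under the conditions of Theorem 5.2, the least total number of episodes for an $R$-round algorithm is
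$$\tilde\Theta\Big(\frac{H^{(d-1)/2}}{\varepsilon^2}\Big)\ \text{ if }R=1,\qquad\quad\tilde\Theta\Big(\frac1{\varepsilon^2}+\frac{H^{(d-1)/(2R)}}{\varepsilon}\Big)\ \text{ if }R\ge2.$$
The round sizes may be chosen adaptively. If $\varepsilon$ is also fixed then, up to polylogarithmic rescaling, a schedule is sufficient exactly when $\prod_rK_r\ge H^{(d-1)/2}$.

**Remark 5.4.** Let $H=\varepsilon^{-a}$ with $a>0$. Then $R$ rounds attain the sequential rate $\tilde O(\varepsilon^{-2})$ if and only if $R\ge\max\{2,a(d-1)/2\}$.

**Corollary 5.5.** Fix $\varepsilon$ and $\delta$, let $B\ge2$, and let $H\ge d^5$ be large. Learning with $(d\log H)^{O(1)}$ episodes takes $\Theta\big(d\log H/\log(d\log H)\big)$ rounds. The constant in the lower bound depends on the degree of the polynomial.

## 6 Proof of Theorem 5.2

The proof rests on a balance. Each further unknown digit halves the number of episodes that go on, while its test uses four times as many tosses. As a result, a round reveals only about $\log_2(pK_r)$ new digits. The three lemmas below are proved in Appendix A.

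Let $\mathbf K'=10^6R\ell\,\mathbf K$ and suppose the conclusion fails. Since $2^T\ge(H/(800d^3\ell))^{m/2}$, the schedule $\mathbf K'$ is not $2^T$-adequate. Fix a $p$ for which (1) fails in every round, and use the instance with this $p$. Draw $(z,\sigma)$ uniformly. We may assume that round $r$ has exactly $K_r$ episodes.

The first lemma reduces planning to finding $\sigma$.

**Lemma 6.1.** Every $\varepsilon$-optimal policy enters $\hat\sigma=\sigma$ with probability at least $2/3$.

Define $t_0=0$ and
$$t_r=\min\big\{T,\ t_{r-1}+\lfloor\log_2\max\{1,pK'_r\}\rfloor\big\}.$$
Let $z^{(t)}$ be $z$ with all bits after position $t$ set to zero. Let $\mathsf P$ be the law of the true interaction. Let $\mathsf Q$ be its law when the coins in round $r$ have means $x_i(z^{(t_r)})$ instead. Under $\mathsf Q$, the transcript is independent of $\sigma$, and few episodes get far.

**Lemma 6.2.** Under $\mathsf Q$, for $0\le t\le t_r$, each episode of round $r$ passes tests $0,\dots,t$ with probability at most $4\nu2^{t_{r-1}-t}$.

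*Cut* the transcript as soon as an episode passes test $t_r$ in a round with $t_r<T$. Let $\bar{\mathsf P}$ and $\bar{\mathsf Q}$ be the joint laws of $(z,\sigma)$, the seed and the cut transcript. Put $\kappa_r=1$ if $t_r<T$ and $\kappa_r=\kappa$ otherwise, and let
$$w_r=\nu K_r\kappa_r^2\,2^{t_{r-1}-t_r}.$$

**Lemma 6.3.** $\mathrm{KL}(\bar{\mathsf Q}\,\|\,\bar{\mathsf P})\le700\,\ell\sum_rw_r$.

*Proof of Theorem 5.2.* If $t_r<T$, then $2^{t_{r-1}-t_r}\le2/(pK'_r)$, so $w_r\le24K_r/K'_r$. If $t_r=T$, the failure of (1) gives
$$2^{t_{r-1}-T}\le\min\Big\{1,\ 2^{-T}\prod_{j<r}\max\{1,pK'_j\}\Big\}<\frac{p}{\varepsilon^2K'_r}.$$
Since $\nu\kappa^2\le9\varepsilon^2/p$, this yields $w_r\le9K_r/K'_r$. Hence $\sum_rw_r\le24/(10^6\ell)$.

By Lemma 6.3 and Pinsker's inequality, $\bar{\mathsf P}$ and $\bar{\mathsf Q}$ are within $0.1$ in total variation. By Lemma 6.2, a cut has $\mathsf Q$-probability at most $4\sum_rw_r<0.01$.

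Let $F$ be the event that either there is a cut, or there is none and the returned policy enters $\sigma$ with probability above $1/2$. Lemma 6.1 gives $\bar{\mathsf P}(F)\ge3/4$. Independence from $\sigma$ gives $\bar{\mathsf Q}(F)\le0.51$. This is a contradiction. ∎

## 7 Conclusion

Horizon-free exploration of linear mixture MDPs depends on adaptivity. An episode can test each of $d-1$ weights to precision about $H^{-1/2}$. This creates about $H^{(d-1)/2}$ cases, which the rounds must narrow down multiplicatively. Condition (1) describes the resulting trade-off for fixed $d$ and $R$. We have not determined the best dependence on $d$ in the prefactor, or whether an efficient algorithm attains the trade-off.

## A Omitted Proofs in Sections 5 and 6

Imagine that the coins of all tests are tossed in every episode, whether or not the tests are reached. Call an episode *typical* if each $\bar y_{(i,j)}$ is at distance less than $\Delta_j/4$ from its expectation. By Hoeffding's inequality, an episode is atypical with probability at most $\xi=2Te^{-\ell}$, conditionally on the coin means, the guess and test 0. Since $T\le H$, $2^T\le H^{d/2}$ and $e^{-\ell}\le(\varepsilon/H)^{2d}$, we have
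$$\xi\le2^{-T}\qquad\text{and}\qquad H\xi\le\kappa/2.$$

### A.1 Proof of Lemma 6.1

A policy amounts to a distribution over $(g,\hat\sigma)$.

Suppose $g=z$. Since $|\mu_i-x_i(z)|\le\Delta_L/4$, a typical episode passes tests $1,\dots,T$. The expression $Y$ has mean $\frac12+\hat\sigma\sigma\kappa$, and always $|Y|\le\frac12+2/\Delta_L\le H$. So the value is within $\nu H\xi\le\nu\kappa/2$ of $\nu(\frac12+\hat\sigma\sigma\kappa)$.

Suppose $g\ne z$. Then some $i$ has $|x_i(g)-\mu_i|\ge3\Delta_L/4$, so a typical episode fails test $(i,L)$. The value is at most $\nu\xi$.

In both cases, a choice with $\hat\sigma\ne\sigma$ is worse than $(z,\sigma)$ by at least $\nu\kappa=3\varepsilon$. ∎

### A.2 Proof of Lemma 6.2

For $t\le t_{r-1}$, test 0 alone gives the bound. Let $t=(i,j)>t_{r-1}$. If a typical episode passes tests $1,\dots,t$, then
$$x_{i'}(z^{(t_r)})=x_{i'}(g)\ \text{ for all }i'<i,\qquad|x_i(z^{(t_r)})-x_i(g)|<\Delta_j.$$
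The integer $\lfloor x_i(z^{(t_r)})/\Delta_j\rfloor$ has binary digits $z_{(i,1)},\dots,z_{(i,j)}$. Thus $(z_1,\dots,z_t)$ is one of at most three strings determined by $g$.

The guess is entered before any toss, so it depends only on the seed and on earlier rounds. Under $\mathsf Q$, these are independent of the bits after position $t_{r-1}$. The probability of passing is therefore at most $\nu(3\cdot2^{t_{r-1}-t}+\xi)\le4\nu2^{t_{r-1}-t}$. ∎

### A.3 Proof of Lemma 6.3

In round $r$, the cut transcript contains tosses only from tests $t=(i,j)\le t_r$. For these we claim
$$|\mu_i-x_i(z^{(t_r)})|\le\kappa_r\Delta_j2^{t-t_r}.$$
If $t_r>iL$, then $i<m$ and the left side is zero. Otherwise $t_r=(i,j')$ with $j'\ge j$, and the right side is $\kappa_r\Delta_{j'}$. The left side is at most $\sum_{j'<k\le L}\Delta_k+\kappa\Delta_L\le\Delta_{j'}$, and it equals $\kappa\Delta_L$ when $t_r=T$. This proves the claim.

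Coins with means $a,a'\in[0,1/2]$ have KL divergence at most $\frac43(a-a')^2$. So running test $t$ contributes at most $\frac{128}3\ell\kappa_r^24^{t-t_r}$. By Lemma 6.2, the test is run with $\mathsf Q$-probability at most $8\nu2^{t_{r-1}-t}$. By the chain rule, an episode of round $r$ contributes at most
$$\frac{1024}3\,\ell\nu\kappa_r^2\,2^{t_{r-1}-t_r}\sum_{t\le t_r}2^{t-t_r}\le700\,\ell\,w_r/K_r.$$
Summing over episodes proves the lemma. ∎

### A.4 Proof of Corollaries 5.3 and 5.5

An $R$-round algorithm with $K$ episodes in total follows the schedule $(K,\dots,K)$, and that schedule uses at most $RK$ episodes. For $R=1$, it is $M$-adequate exactly when $K\ge M/\varepsilon^2$. For $R\ge2$, it is $M$-adequate exactly when
$$K\ge\max\{\varepsilon^{-2},M^{1/R}/\varepsilon\}.$$
Necessity follows from $p=1$ and $p=\varepsilon$. Sufficiency follows from $r=R$, because $K^Rp^{R-2}\varepsilon^2\ge(\varepsilon K)^R$. Theorems 5.1(i) and 5.2 now give the two rates.

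For a general schedule, (1) at $p=1$ implies $\prod_rK_r\ge M$. Conversely, if $\prod_rK_r\ge M$, then $\varepsilon^{-2}\mathbf K$ satisfies (1) with $r=R$ for every $p$. This proves Corollary 5.3.

In Corollary 5.5, we have $H/(800d^3\ell)\ge H^{1/6}$ for large $H$. So Theorem 5.2 gives $10^6R\ell K\ge H^{(d-1)/(12R)}$. Either $R>d\log H$, or taking logarithms gives the lower bound. For the upper bound, apply Theorem 5.1(ii) with $R=1+\lceil d\log H/\log(d\log H)\rceil$. Here $\log M=O(d\log H)$, so $M^{1/R}=(d\log H)^{O(1)}$. ∎

## B Proof of Upper Bound

For $\theta,\theta'\in\Theta$, let
$$u_h=\tfrac12\sum_{s'}\Big(\sqrt{P_\theta(s'|s_h,a_h)}-\sqrt{P_{\theta'}(s'|s_h,a_h)}\Big)^2,\qquad X=X_{\theta,\theta'}(\tau)=\sum_hu_h.$$
The following four lemmas are proved in Appendix C. The first relates distances between trajectory laws to sums along a trajectory.

**Lemma B.1.** Let $v=\theta'-\theta$, $x>0$ and $\lambda\in(0,1]$.

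(a) $\frac1{10}\mathbb E^\pi_\theta\min\{1,X\}\le D(\theta,\theta';\pi)\le40\,\mathbb E^\pi_\theta\min\{1,X\}$.

(b) $\mathrm{TV}(\theta,\theta';\pi)\le20\,\mathbb E^\pi_\theta\min\{1,N_{\theta,\tau}(v)\}$.

(c) If $X\ge x$, then $N^x_{\theta,\tau}(v)\ge x$. If $N^x_{\theta,\tau}(v)\ge\lambda x$, then $X\ge\lambda^2x/16$.

(d) If $X\le1$, then $N_{\theta,\tau}\le3N_{\theta',\tau}$ as seminorms.

(e) If $v\in\mathcal E_\theta(\pi;\lambda,p)$, then $D(\theta,\theta';\pi)\ge\lambda^2p/160$.

**Lemma B.2 (Designs).** For $c\in\Theta$, a nonempty set $\Pi$ of policies and $\lambda,p\in(0,1]$, there is a policy $\rho=\mathrm{Design}(c,\Pi,\lambda,p)$ with the following property. If $\theta$ satisfies $D(\theta,c;\pi)\le p/(400d^2)$ for all $\pi\in\Pi$, then
$$\mathcal E_\theta(\pi;\lambda,p)\subseteq\mathcal E_\theta\big(\rho;\lambda/(18d),p/(8d^2)\big)\quad\text{for all }\pi\in\Pi.$$

**Lemma B.3 (Covers).** For $\lambda,p\in[\varepsilon^5,1]$, there are $\Gamma$-covers at $(\lambda,p)$ of size at most $M$ for both of these choices:

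(i) $M=\Lambda^{O(d)}H^{(d-1)/2}$ and $\Gamma=\Lambda^{O(d^2)}$;

(ii) $M=(\Lambda^{O(1)}H/p)^{(d-1)/2}$ and $\Gamma=18d^2$.

**Lemma B.4 (Shared information).** If $D(\theta^*,\theta_i;\pi_i)\ge q>0$ for all $i\in[n]$, then some $i$ satisfies
$$\sum_{j\in[n]}D(\theta^*,\theta_i;\pi_j)\ge\frac{nq}{Cd^4\log^2(2/q)}.$$

*Proof of Theorem 5.1.* Take $M$ and $\Gamma$ from the corresponding part of Lemma B.3, maximized over the pairs $(\lambda,p'_\lambda)$ in Algorithm 1. In part (i), first multiply the schedule by $\Lambda^{O(d)}$ so that it is $M$-adequate. Cap its entries at $\lceil M/\varepsilon^2\rceil$, which preserves adequacy. Let $W=\lceil(\Lambda\Gamma)^{C_0}\rceil$ for a large constant $C_0$. Round $r$ uses at most $2JWK_r$ episodes, as the theorem allows.

**Reduction to a finite class.** Let $\bar K=2JW\sum_rK_r$ and $\alpha=\varepsilon\delta/(4H\bar K)$. Let $G$ be an $\alpha$-net of $\Theta$ of size at most $(5/\alpha)^m$. Moving $\theta^*$ to its nearest net point changes the law of the whole run by at most $\delta/4$ in total variation, and each trajectory law by at most $\varepsilon/4$. So it suffices to treat $\theta^*\in G$ and to prove accuracy $\varepsilon/4$ with probability $1-\delta/2$.

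**Confidence sets.** Set $b=\log(8RJ|G|/\delta)=O(d\log W+\Lambda^3)$. Condition on the past, and consider a batch of $n$ episodes of a policy $\pi$. Let $Z_\theta$ be its likelihood ratio of $\theta$ to $\theta^*$. Then $\mathbb EZ_\theta\le1$ and $\mathbb E\sqrt{Z_\theta}\le e^{-nD(\theta^*,\theta;\pi)}$.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all batches and all $\theta\in G$ satisfy $Z_\theta\le e^b$ and $\sqrt{Z_\theta}\le e^{b-nD(\theta^*,\theta;\pi)}$. On this event $\theta^*$ is never removed, and
$$WK_r\,D(\theta^*,\theta;\pi)\le2b\quad\text{for all }\theta\in U_{r+1}\text{ and all batch policies }\pi\text{ of round }r.\tag{2}$$
By the choice of $C_0$, the ratio $W/b$ exceeds any prescribed fixed power of $\Lambda\Gamma$.

**The lists shrink.** Fix $\lambda$, drop it from the notation, and let $r<r_\lambda$. Since $\sqrt D$ obeys the triangle inequality, each $\pi\in\Pi_{r+1}$ has some $\theta_\pi\in U_{r+1}$ with $D(\theta^*,\theta_\pi;\pi)\ge q/4$. By Lemma B.4 and (2), some $\theta\in U_{r+1}$ satisfies
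$$\frac{|\Pi_{r+1}|\,p}{(\Lambda\Gamma)^{O(1)}}\le\sum_{\pi\in\Pi_r}D(\theta^*,\theta;\pi)\le\frac{2b\,|\Pi_r|}{WK_r}.$$
Hence $|\Pi_{r+1}|\le|\Pi_r|/\max\{1,pK_r\}$. At $r=r_\lambda$, condition (1) therefore gives
$$\max\{1,|\Pi_r|\}\le\varepsilon^2K_r/p.\tag{3}$$

**No inaccurate model survives.** Suppose $\theta\in U_{R+1}$ has $\mathrm{TV}(\theta^*,\theta;\pi)>\varepsilon/4$ for some $\pi$, and let $v=\theta-\theta^*$. Lemmas B.1(b) and D.1 give a level $\lambda$ with $v\in\mathcal E_{\theta^*}(\pi;\lambda,p'_\lambda)$. So some $\rho\in\Pi_1$ has $v\in\mathcal E_{\theta^*}(\rho;\lambda/\Gamma,p'/\Gamma)$. Let $r=r_\lambda$.

If $\rho\in\Pi_r$, it has weight $1/|\Pi_r|$ in a batch of round $r$. Otherwise Lemma B.2 applies to the design batch, because $D(\theta^*,c;\pi')\le q$ for every dropped policy $\pi'$. In either case, Lemma B.1(e) and (3) give a batch policy $\bar\pi$ of round $r$ with
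$$D(\theta^*,\theta;\bar\pi)\ge\frac{\lambda^2p}{(\Lambda\Gamma)^{O(1)}}\cdot\frac p{\varepsilon^2K_r}\ge\frac1{(\Lambda\Gamma)^{O(1)}K_r}.$$
The last step uses $\lambda p=\min\{\lambda,\varepsilon\}\ge\varepsilon/320$. This contradicts (2).

Finally, returns lie in $[0,1]$. So the total variation bound makes every value accurate to $\varepsilon/2$, and the returned policy is $\varepsilon$-optimal. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Unprimed symbols refer to $\theta$ and primed symbols to $\theta'$.

**(a)** Let $Z_h$ be the square root of the likelihood ratio of $\theta'$ to $\theta$ for the first $h$ transitions. Given the history through $a_h$, it has mean $Z_{h-1}(1-u_h)$. Thus $D=\sum_h\mathbb E[Z_{h-1}u_h]$. Write $\bar X=\min\{1,X\}$.

Let $F$ be the event that some $Z_h<1/2$. Splitting at the first such $h$ gives $\mathbb P'(F)\le\mathbb P(F)/4$. Therefore $2D\ge(\sqrt{\mathbb P(F)}-\sqrt{\mathbb P'(F)})^2\ge\mathbb P(F)/4$. Also $D\ge\frac12\mathbb E[X\mathbf 1_{F^c}]$. Together these give $\mathbb E\bar X\le10D$, and by symmetry $\mathbb E'\bar X\le10D$.

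Let $S$ be the first $h$ with $u_1+\dots+u_h>1$, or $\infty$ if there is none. The terms with $h\ge S$ telescope, so
$$D\le\sum_h\mathbb E[Z_{h-1}u_h\mathbf 1\{h<S\}]+\sum_h\mathbb E[Z_{h-1}\mathbf 1\{h=S\}].$$
Both sums weight each history by $\sqrt{\mathbb P\,\mathbb P'}$. By Cauchy–Schwarz, each is at most $\sqrt{\mathbb E\bar X\,\mathbb E'\bar X}$. Hence $D\le2\sqrt{10D\,\mathbb E\bar X}$, which is the upper bound.

**(b)** By linearity, assume $\pi$ is deterministic. Fix an event $F$. Let $M_h\in[0,1]$ be its probability when the history through $s_h$ is continued under $\theta'$. View $V_h=M_{h+1}-M_h$ as a function of $s_{h+1}$. Then $P'V_h=0$, so $\beta_h:=PV_h=-\langle\phi_{V_h}(s_h,a_h),v\rangle$. Moreover, $\mathbb P(F)-\mathbb P'(F)=\mathbb E\sum_h\beta_h$.

Let $N_h$ be $N_{\theta,\tau}(v)$ computed from the first $h$ steps only. It is nondecreasing in $h$ and known before transition $h$. For dyadic $y\le1/4$, consider the interval $I=\{h:y/2<N_h\le y\}$, and let
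$$A=\sum_{h\in I}|\beta_h|,\qquad Q=\sum_{h\in I}PV_h^2.$$
The functions $\pm V_h/\max\{1,\sqrt Q\}$, $h\in I$, are feasible in the definition of the seminorm. Hence $A\le y(\mathbf 1\{I\ne\emptyset\}+Q)$.

The increment $M_{h+1}^2-M_h^2$ has conditional mean $PV_h^2+2M_h\beta_h$. Summing over $I$ gives $\mathbb EQ\le\mathbb P(I\ne\emptyset)+2\mathbb EA$. Combining the two bounds, $\mathbb EA\le4y\,\mathbb P(N_H>y/2)$.

Steps with $N_h=0$ have $\beta_h=0$. The steps with $N_h>1/4$ form a final interval, which by telescoping contributes at most $\mathbb P(N_H>1/4)$ in absolute value. Summing over $y$ gives $|\mathbb P(F)-\mathbb P'(F)|\le(16+4)\,\mathbb E\min\{1,N_H\}$.

**(c)** For the first claim, take
$$V_h=\frac x{2X}\cdot\frac{\sqrt{P'}-\sqrt P}{\sqrt{P'}+\sqrt P},$$
with $0/0=0$. Then $\sum_h(P'-P)V_h=x$ and $\sum_hPV_h^2\le x^2/(2X)\le x$.

For the second, write $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$. Cauchy–Schwarz gives $N^x_{\theta,\tau}(v)\le2\sqrt{2xX}+2X$. This is less than $\lambda x$ when $X<\lambda^2x/16$.

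**(d)** For $|V_h|\le1$, we have $P'V_h^2\le2PV_h^2+4u_h$. So if $(V_h)$ is feasible for $\theta$, then $(V_h/3)$ is feasible for $\theta'$.

**(e)** Combine (c) at $x=1$ with (a). ∎

### C.2 Proof of Lemma B.2

We first show that
$$D(\theta,\theta';\pi)\le p/100\quad\Longrightarrow\quad\mathcal E_\theta(\pi;\lambda,p)\subseteq\mathcal E_{\theta'}(\pi;\lambda/3,p/2).\tag{4}$$
Let $v$ be in the left set, and let $F=\{N_{\theta,\tau}(v)\ge\lambda,\ X\le1\}$. Lemma B.1(a) gives $\mathbb P^\pi_\theta(F)\ge0.9p$. Hence $\mathbb P^\pi_{\theta'}(F)\ge(\sqrt{0.9p}-\sqrt{2D})^2\ge p/2$. On $F$, Lemma B.1(d) applies, which proves (4).

Now let $\mu$ be a finitely supported distribution on $\bigcup_{\pi\in\Pi}\mathcal E_c(\pi;\lambda/3,p/2)$. For each $v$, pick a policy $\pi_v\in\Pi$ that exposes it, and let $\bar\pi$ be the $\mu$-mixture of these policies. Draw $v\sim\mu$, and draw $\tau\sim\mathbb P_c^{\pi_v}$ conditioned on $N_{c,\tau}(v)\ge\lambda/3$. The law of $\tau$ is at most $(2/p)\mathbb P_c^{\bar\pi}$. So Lemma D.2 gives
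$$\mathbb E_{v\sim\mu}\,\mathbb P^{\bar\pi}_c\big(N_{c,\tau}(v)\ge\lambda/(3d)\big)\ge p/(2d^2).$$
By Lemma D.4, some mixture $\rho$ of policies in $\Pi$ has the whole union inside $\mathcal E_c(\rho;\lambda/(6d),p/(4d^2))$. Apply (4) from $\theta$ to $c$ for $\pi$, and then from $c$ to $\theta$ for $\rho$. ∎

### C.3 Proof of Lemma B.3

**(ii)** Take the centers of Lemma D.5 with $\eta^2=p/(10^4d^2H)$. Each $u_h$ is at most half the corresponding $\chi^2$ divergence. So by Lemma B.1(a), each $\theta$ has a center $c$ with $D(\theta,c;\pi)\le20H\eta^2\le p/(400d^2)$ for all $\pi$. Apply Lemma B.2 at each center to the set of all policies.

**(i)** Take the centers with $\eta^2=1/H$. Fix a center $c$. Its *cell* is the set of $\theta$ for which the conclusion of Lemma D.5 holds with $c$. We find one policy that serves the whole cell. In the cell, $X_{\theta,c}\le1/2$ on every trajectory, so $N_{\theta,\tau}$ and $N_{c,\tau}$ agree within a factor $3$.

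*Step 1: the likelihood is close to a polynomial of low degree.* For $\theta$ in the cell, the likelihood ratio of $\theta$ to $c$ is $\prod_h(1+\xi_h)$, where
$$\xi_h=\frac{\langle\phi(s_{h+1}|s_h,a_h),\theta-c\rangle}{P_c(s_{h+1}|s_h,a_h)}.$$
Under any $\mathbb P^\pi_c$, the $\xi_h$ are martingale differences with conditional variance at most $1/H$. Let $e_{j,h}$ be the $j$th elementary symmetric polynomial of $\xi_1,\dots,\xi_h$. The identity $e_{j,h}=e_{j,h-1}+\xi_he_{j-1,h-1}$ gives
$$\mathbb Ee_{j,h}^2\le\mathbb Ee_{j,h-1}^2+H^{-1}\mathbb Ee_{j-1,h-1}^2.$$
By induction, $\mathbb Ee_{j,H}^2\le\binom HjH^{-j}\le1/j!$.

Let $k=\lceil C\Lambda^3\rceil$ and $Y_\theta(\tau)=|\sum_{j\le k}e_{j,H}|$. For every policy $\pi$ and event $F$,
$$\big|\mathbb E^\pi_c[Y_\theta\mathbf 1_F]-\mathbb P^\pi_\theta(F)\big|\le\sum_{j>k}(j!)^{-1/2}\le2^{-k}.\tag{5}$$
For fixed $\tau$, the number $Y_\theta(\tau)$ is a seminorm of the vector of monomials of degree at most $k$ in $\theta-c$. That vector has at most $n=(k+1)^m$ entries.

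*Step 2: decoupling the likelihood and the exposure together.* Write $\tilde N_\tau=3N_{c,\tau}/\lambda$. Let $\mathcal T$ be the set of pairs $(\theta,v)$ with $\theta$ in the cell and $v\in\mathcal E_\theta(\pi_{\theta,v};\lambda,p)$ for some policy $\pi_{\theta,v}$. Let $\mu$ be a finitely supported distribution on $\mathcal T$, and let $\bar\pi$ be the $\mu$-mixture of these policies.

Draw $(\theta,v)\sim\mu$. Then draw $\tau$ with probability proportional to
$$\mathbb P_c^{\pi_{\theta,v}}(\tau)\,Y_\theta(\tau)\,\mathbf 1\{\tilde N_\tau(v)\ge1\}.$$
By (5), the normalizing constant is at least $p/2$. Let $(\theta',v',\tau')$ be an independent copy.

Apply Lemma D.3 to $(\tilde N_\tau,v)$ with $\zeta=1/(2n(n+1))$, and condition both copies on the resulting event $S$. Then $\tilde N_{\tau'}(v)\ge6^{-m}$ with probability at least $1-\zeta$. Under the same conditioning, Lemma D.2 applied to the monomial vectors gives $Y_\theta(\tau')\ge Y_{\theta'}(\tau')/n$ with probability at least $2\zeta$. So, without conditioning, both inequalities hold with probability at least $\zeta\Pr(S)^2$.

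Put $\omega=\zeta\Pr(S)^2/n$. By Lemma D.3, $\omega\ge(k\Lambda)^{-O(d^2)}$ uniformly in $\mu$. We obtain
$$\omega\le\mathbb E\Big[\frac{Y_\theta(\tau')}{Y_{\theta'}(\tau')}\mathbf 1\{\tilde N_{\tau'}(v)\ge6^{-m}\}\Big]\le\frac2p\Big(\mathbb E_\mu\,\mathbb P_\theta^{\bar\pi}\big(\tilde N_\tau(v)\ge6^{-m}\big)+2^{-k}\Big).$$
In the second step, the denominator cancels against the law of $\tau'$, and we then use (5).

For large $C$, we have $2^{-k}\le p\omega/4$. So the average probability on the right is at least $p\omega/4\ge p\Lambda^{-O(d^2)}$. Lemma D.4 gives one policy that works for all of $\mathcal T$. Returning from $N_{c,\tau}$ to $N_{\theta,\tau}$ costs a factor $3$. ∎

### C.4 Proof of Lemma B.4

Let $X_i=X_{\theta^*,\theta_i}$, $a=q/40$ and $J_0=\lceil\log_2(2/a)\rceil$. By Lemmas B.1(a) and D.1 and the pigeonhole principle, there are a set $I$ of at least $n/J_0$ indices and a common $x\le1$ such that
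$$\mathbb P^{\pi_i}_{\theta^*}(X_i\ge x)\ge\frac a{2J_0x}\quad\text{for all }i\in I.$$
Let $\bar\pi$ be the uniform mixture of these $\pi_i$. Draw $i$ uniformly from $I$, and draw $\tau\sim\mathbb P_{\theta^*}^{\pi_i}$ conditioned on $X_i\ge x$. The law of $\tau$ is at most $(2J_0x/a)\mathbb P_{\theta^*}^{\bar\pi}$.

Apply Lemma D.2 to $(N^x_{\theta^*,\tau}/x,\ \theta_i-\theta^*)$, using both parts of Lemma B.1(c). For an independent copy $\tau'$, we get $X_i(\tau')\ge x/(16d^2)$ with probability at least $d^{-2}$. By Lemma B.1(a), the average of $D(\theta^*,\theta_i;\bar\pi)$ over $i\in I$ is then at least $a/(320J_0d^4)$. Take the best $i$ and multiply by $|I|$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Let $Y\in[0,1]$ have mean at least $a>0$, and let $J=\lceil\log_2(2/a)\rceil$. Some $x\in\{2^{-1},\dots,2^{-J}\}$ satisfies $x\Pr(Y\ge x)\ge a/(2J)$.

*Proof.* Take expectations in $Y\le2^{-J}+\sum_{j\in[J]}2^{-j}\mathbf 1\{Y\ge2^{-j}\}$. ∎

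In the next two lemmas, $(N,v)$ is a random pair on a countable probability space. Here $v$ lies in an $n$-dimensional normed space, $N$ is a seminorm on that space, and $N(v)\ge1$. The pair $(N',v')$ is an independent copy.

**Lemma D.2.** $\Pr(N'(v)\ge1/n)\ge1/(n(n+1))$.

*Proof.* Take $n+1$ independent copies. By linear dependence, some $v_i$ is a combination of the others with coefficients in $[-1,1]$. Then $1\le\sum_{j\ne i}N_i(v_j)$. So one of the $n(n+1)$ ordered pairs has $N_i(v_j)\ge1/n$, and a union bound finishes the proof. ∎

**Lemma D.3.** Suppose $\|v\|\le A_1$ and $N\le A_2\|\cdot\|$. Let $I=2n+\log_2(A_1A_2)$ and $\zeta\in(0,1)$. There is an event $S$ with $\Pr(S)\ge(\zeta/I)^n$ such that, when both copies are conditioned on $S$, $N'(v)\ge6^{-n}$ with probability at least $1-\zeta$.

*Proof.* We use induction on $n$. Let $\gamma=6^{-n}$. The number $\|N\|=\max_{\|e\|=1}N(e)$ lies in $[1/A_1,A_2]$. So for some $a$, the event $S_1=\{a\le\|N\|<2a\}$ has probability at least $1/I$. If $S_1$ has the required property, we are done.

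Otherwise, averaging over $N'$ gives a seminorm $N_0$ with $\|N_0\|\ge a$ such that $S_2=S_1\cap\{N_0(v)<\gamma\}$ has probability at least $\zeta/I$. By the Hahn–Banach theorem, choose a unit vector $e$ and a linear functional $f$ with $|f|\le N_0$ and $f(e)=\|N_0\|$. Put $\tilde v=v-f(v)e/f(e)\in\ker f$.

On $S_2$, we have $\|v-\tilde v\|\le\min\{\gamma/a,\|v\|\}$. Thus every seminorm occurring in $S_2$ is at most $2\gamma$ at $v-\tilde v$. In particular, $N(2\tilde v)\ge1$ and $\|2\tilde v\|\le4A_1$.

For $n=1$ this is impossible, since $\tilde v=0$. For $n\ge2$, apply the induction hypothesis to $(N,2\tilde v)$ on $\ker f$, conditioned on $S_2$. The value of $I$ is unchanged. Finally, $N'(2\tilde v)\ge6\gamma$ implies $N'(v)\ge3\gamma-2\gamma=\gamma$. ∎

**Lemma D.4.** Let $c\in\Theta$, let $\mathcal T\subseteq\Theta\times\{\|v\|\le2\}$, and let $\Pi$ be a nonempty set of policies closed under finite mixtures. Suppose that for every finitely supported $\mu$ on $\mathcal T$, some $\pi\in\Pi$ has $\mathbb E_\mu\mathbb P^\pi_\theta(N_{c,\tau}(v)\ge\lambda)\ge p$. Then some $\rho\in\Pi$ has $\mathbb P^\rho_\theta(N_{c,\tau}(v)\ge\lambda/2)\ge p/2$ for all $(\theta,v)\in\mathcal T$.

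*Proof.* Take a finite $\mathcal T_0\subseteq\mathcal T$ that approximates every pair of $\mathcal T$ within $\min\{\lambda,p\}/(4H)$ in both coordinates. As $\pi$ varies, the vectors of probabilities indexed by $\mathcal T_0$ form a convex set. One of them has all entries at least $3p/4$, since otherwise a separating hyperplane would give a $\mu$ violating the hypothesis. Extend to $\mathcal T$ using $N_{c,\tau}\le H\|\cdot\|$ and $\mathrm{TV}\le H\|\theta-\theta'\|$. ∎

**Lemma D.5.** For $\eta\in(0,1]$, there are at most $(Cd^4\eta^{-1}\log(2d/\eta))^m$ centers in $\Theta$ such that each $\theta\in\Theta$ has a center $c$ with
$$\chi^2\big(P_\theta(\cdot|s,a)\,\|\,P_c(\cdot|s,a)\big)\le\eta^2\quad\text{for all }(s,a).$$

*Proof.* Let $\mathcal F$ be the compact set of affine maps $\Theta\to[0,1]$. Let $\gamma=\eta/(3d)$ and
$$\varrho(\theta,\theta')=\max_{f\in\mathcal F}\big|\sqrt{f(\theta)}-\sqrt{f(\theta')}\big|.$$
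We bound the size of any set $\{b_i\}\subseteq\Theta$ with pairwise $\varrho$-distances at least $\gamma$, and then turn a maximal such set into centers.

*Step 1: $m$ functions separate $b_i$ from the other points.* Consider the linear parts of the functions $f/(\sqrt{f(b_i)}+\gamma)$, $f\in\mathcal F$. Choose $f_1,\dots,f_m$ for which these linear parts have the largest absolute determinant. By Cramer's rule, every other linear part is a combination of them with coefficients in $[-1,1]$.

Let $\gamma'=\gamma/(8m)$, and suppose $|\sqrt{f_k(\theta)}-\sqrt{f_k(b_i)}|\le\gamma'$ for all $k$. Then $|f_k(\theta)-f_k(b_i)|\le2\gamma'(\sqrt{f_k(b_i)}+\gamma)$, and so
$$|f(\theta)-f(b_i)|\le\tfrac\gamma4\big(\sqrt{f(b_i)}+\gamma\big)\quad\text{for all }f\in\mathcal F.$$
This forces $\varrho(\theta,b_i)<\gamma$, since otherwise some $f$ would have $|f(\theta)-f(b_i)|\ge\gamma\max\{\sqrt{f(b_i)},\gamma\}$. Hence for each $j\ne i$, some $k$ has $|\sqrt{f_k(b_j)}-\sqrt{f_k(b_i)}|>\gamma'$.

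*Step 2: counting with polynomials.* Let $n$ be the least odd integer with $n\ge4/\gamma'$. Let $F(y)=T_n(y)/(ny)$, where $T_n$ is the Chebyshev polynomial. Then $F$ is an even polynomial with $|F(0)|=1$, and $|F(y)|\le\min\{1,1/(n|y|)\}$ on $[-1,1]$. For $y,y_0\in[0,1]$ and an integer $t\ge1$, the expression
$$F\big(\tfrac{y-y_0}2\big)^{2t}+F\big(\tfrac{y+y_0}2\big)^{2t}$$
is a polynomial in $y^2$ of degree at most $nt$. It lies in $[0,2]$, is at least $1$ at $y=y_0$, and is at most $2\cdot4^{-t}$ when $|y-y_0|\ge\gamma'$.

Substitute $y^2=f_k(\theta)$ and $y_0^2=f_k(b_i)$, and multiply over $k\in[m]$. This gives a polynomial $g_i$ of degree at most $mnt$ with $g_i(b_i)\ge1$ and $0\le g_i(b_j)\le2^m4^{-t}$ for $j\ne i$. These polynomials lie in a space of dimension at most $M_0=(mnt+1)^m$.

Choose $t=\lceil Cd\log(2d/\eta)\rceil$, so that $M_02^m4^{-t}<1$. If there were $M_0+1$ points, the matrix $(g_i(b_j))$ would be strictly diagonally dominant, and so of rank $M_0+1$. This is impossible. So there are at most $M_0$ points, which is the claimed count.

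*Step 3: the centers.* Take a maximal separated set. Let $o$ be the centroid of $\Theta$, and use the centers $c_i=(1-\gamma^2)b_i+\gamma^2o$.

The Minkowski–Radon inequality (see Bonnesen and Fenchel, 1934) implies that a nonnegative affine function on an $m$-dimensional convex body is at most $m+1$ times its value at the centroid. So for each $(s,a,s')$, we can write $P_\theta(s'|s,a)=d\,P_o(s'|s,a)f(\theta)$ with $f\in\mathcal F$ and $f(o)=1/d$.

By maximality, each $\theta$ has $\varrho(\theta,b_i)\le\gamma$ for some $i$. Then
$$|f(\theta)-f(c_i)|\le2\gamma\big(\sqrt{f(b_i)}+\gamma\big),\qquad f(c_i)\ge\big(f(b_i)+\gamma^2\big)/d.$$
Thus $(f(\theta)-f(c_i))^2/f(c_i)\le8d\gamma^2$. Summing over $s'$ with weights $d\,P_o(s'|s,a)$ gives $\chi^2\le8d^2\gamma^2\le\eta^2$. ∎
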